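# The multiplier dimension of convex modified barrier methods for sparse matrix inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbolic modified barrier method uses a dense multiplier even when the matrix inequality is tridiagonal. We consider all augmented Lagrangians whose penalty term depends linearly on a vector of multiplier estimates, is convex, is nonpositive on the feasible cone, and can reproduce every Lagrange multiplier to first order at the origin. Suppose that the penalty is bounded below, or that it satisfies the $\mathcal O(p)$ estimate used in the local convergence theory of the hyperbolic method. We prove that every connected $m\times m$ sparsity pattern then requires $m(m+1)/2$ multipliers. For bounded penalties we also allow conic reformulations with $k\le m-2$ auxiliary variables. For tridiagonal constraints the least number of multipliers is then $m^2/(2k+2)+\mathcal O(m)$, so that chordal decomposition is optimal up to $\mathcal O(m)$. The proof uses the Borsuk–Ulam theorem.

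*Keywords:* Matrix inequality; Augmented Lagrangian; Modified barrier; Chordal decomposition; Lower bound; Borsuk–Ulam theorem

## 1. Introduction

This paper concerns programs

$$\text{minimize } f(x),\ x\in\mathbb R^n,\qquad\text{subject to } G(x)\preceq 0, \tag{1}$$

in which the symmetric $m\times m$ matrix $G(x)$ is sparse. Its pattern is a graph $\Gamma$ on $\{1,\dots,m\}$, and an off-diagonal entry $G(x)_{ij}$ can be nonzero only if $ij$ is an edge.

Modified barrier methods go back to Polyak [2]. They were developed further in [3] and applied to matrix inequalities in [4–6]. The version used in PENNON [5] is built on the hyperbolic penalty $\Phi(X)=(I-X)^{-1}-I$. Given a multiplier estimate $U\succeq0$ and a penalty parameter $p>0$, it computes a minimizer $x^+$ of

$$F(x,U,p)=f(x)+p\,U\bullet\Phi(p^{-1}G(x)) \tag{2}$$

and puts $U^+=ZUZ$, where $Z=(I-p^{-1}G(x^+))^{-1}$.

Noll [1] proved that this method converges locally and linearly while $p$ stays bounded away from $0$. His hypotheses are strict complementarity, the no-gap second-order condition and a linear independence condition. The central estimate is $\|U^+-\bar U\|\le \kappa p\|U-\bar U\|$, where $\bar U$ is the optimal multiplier.

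In [1, section 4] it is observed that the multipliers inherit a block diagonal structure of $G$. Other patterns are lost. A tridiagonal constraint has $2m-1$ free entries, but $Z$ is dense, and (2) involves all $m(m+1)/2$ entries of $U$. One would like to improve the theory by finding a penalty adapted to the pattern, with a multiplier of size $\mathcal O(m)$.

We show that this is impossible for convex penalties which are linear in the multiplier, normalized as in section 2, and either bounded below or subject to the $\mathcal O(p)$ estimate of [1, Lemma 8]. The penalty need not be spectral, and the multiplier need not be a matrix. For every connected pattern the least dimension of the multiplier is exactly $m(m+1)/2$.

In practice one avoids dense matrices by chordal decomposition [8–10], which splits the constraint into overlapping blocks at the price of auxiliary variables. For bounded penalties we determine how much such variables can save. For a tridiagonal constraint, every conic reformulation with $k\le m-2$ auxiliary variables requires at least

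$$\frac{(m-k)(m+1)}{2(k+1)}$$

multipliers. Cutting the matrix into $k+1$ nearly equal blocks attains this up to $\mathcal O(m)$.

The paper is organized as follows. Sections 2 and 3 define the class of methods, section 4 gives the upper bounds, and section 5 states the results. Sections 6 and 7 prepare the main argument, which is in section 8. Auxiliary variables are treated in section 9, and matrix valued penalties of sublinear growth in section 10. Section 11 shows by examples why the hypotheses are needed.

Several lines of earlier work are related. Dolgopolik [7] gives an axiomatic theory of augmented Lagrangians for cone constraints, aimed at saddle points and exactness. Subspaces closed under squaring, which spectral maps preserve, are studied in [11,12]. For $k=0$, the degree of the determinant bounds from below the order of any linear matrix inequality describing the same cone; see [14] for such arguments. These facts concern particular constructions and do not exclude a penalty of a different kind.

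Our induction along a chain of faces is in the spirit of the lower bounds for conic lifts in [13,14]. The use of antipodal points to bound a number of continuous parameters is familiar from the theory of widths [15]. We know of no earlier lower bound on the multiplier dimension for general convex penalties.

*Notation.* We write $X\bullet Y=\operatorname{Tr}(XY)$ and $E_j=e_je_j^\top$. The space of symmetric matrices with pattern $\Gamma$ is $\mathbb S_\Gamma\subset\mathbb S^m$, and $K_\Gamma=\{Y\in\mathbb S_\Gamma:Y\succeq0\}$. Matrices on a subgraph are extended by zeros. The dual of a cone $C$ is $C^*$. For a vector, $v>0$ means that all entries are positive.

## 2. Penalty families

Let $C$ be a closed convex cone in a Euclidean space. For program (1) we take $C=K_\Gamma\subset\mathbb S_\Gamma$.

**DEFINITION 1.** A *penalty family of dimension $d$* for $C$ consists of an open convex set $\Omega\supset-C$, a map $\Phi:\Omega\to\mathbb R^d$ and a set $\Lambda\subset\mathbb R^d$, such that the functions $\psi_\lambda=\lambda^\top\Phi$, $\lambda\in\Lambda$, have the following properties.

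- $(A_1)$ $\psi_\lambda$ is convex and $\psi_\lambda(0)=0$.
- $(A_2)$ $\psi_\lambda\le0$ on $-C$.
- $(A_3)$ For every $u\in C^*$ there is $\lambda\in\Lambda$ such that $\psi_\lambda$ is differentiable at $0$ with $\psi_\lambda'(0)=u$.

The family is *bounded* if in addition

- $(A_4)$ each $\psi_\lambda$ is bounded below on $-C$.

The associated augmented Lagrangian is $f(x)+p\,\psi_\lambda(p^{-1}G(x))$. Axiom $(A_1)$ makes it convex for linear semidefinite programs. Axiom $(A_2)$ says that feasible points are not penalized, and $(A_3)$ that every Lagrange multiplier can be represented.

We do not prescribe an update rule, and $\lambda$ may depend on $u$ in an arbitrary way. A penalty which is affine in $\lambda$ is covered by increasing $d$ by one.

For $C=K_\Gamma$ we also consider an alternative to $(A_4)$, which comes from the convergence theory.

- $(A_5)$ Each $\psi_\lambda$ is differentiable. For every $\lambda\in\Lambda$ and every compact set $\mathcal X\subset-K_\Gamma$ of matrices of rank $m-1$, there is a constant $\kappa$ such that
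$$|\psi_\lambda'(p^{-1}X)\bullet W|\le\kappa\, p\,\|W\|$$
for all $0<p\le1$, all $X\in\mathcal X$, and all $W\in\mathbb S_\Gamma$ whose quadratic form vanishes on $\ker X$.

Here $\psi'_\lambda(p^{-1}X)$ is the first-order multiplier estimate at a point with $G(x)=X$. The axiom says that its component tangent to the constraint is $\mathcal O(p)$. For the hyperbolic penalty this corresponds to estimates (27) and (28) of [1], taken at the solution.

## 3. Auxiliary variables

**DEFINITION 2.** A *lift of $K_\Gamma$ with $k$ auxiliary variables* is a closed convex cone $C\subset\mathbb S_\Gamma\times\mathbb R^k$ with $\pi(C)=K_\Gamma$, where $\pi$ is the projection onto $\mathbb S_\Gamma$.

Program (1) is then equivalent to minimizing $f(x)$ subject to $(G(x),x')\in-C$, with new variables $x'\in\mathbb R^k$. The cone $C$ need not be defined by matrix inequalities.

Let $d(\Gamma,k)$ be the least dimension of a bounded penalty family for a lift of $K_\Gamma$ with $k$ auxiliary variables. We write $P_m$ for the path $1,2,\dots,m$, which is the tridiagonal pattern.

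## 4. The hyperbolic penalty

Suppose that

$$C=\{y:\mathcal A_ly\succeq0,\ l=1,\dots,q\}, \tag{3}$$

where $\mathcal A_l$ is a linear map into $\mathbb S^{b_l}$ and the inequalities can be satisfied strictly. For $U_l\succeq0$ put

$$\psi_U(y)=\sum_{l=1}^qU_l\bullet\big((I-\mathcal A_ly)^{-1}-I\big),\qquad \Omega=\{y:\mathcal A_ly\prec I\text{ for all }l\}.$$

Matrix convexity of the inverse gives $(A_1)$. On $-C$ we have $-\sum_l\operatorname{Tr}U_l\le\psi_U\le0$, which gives $(A_2)$ and $(A_4)$. Moreover $\psi_U'(0)=\sum_l\mathcal A_l^\star U_l$, and by strict feasibility every element of $C^*$ has this form. We obtain a bounded penalty family of dimension

$$d=\sum_{l=1}^q \frac{b_l(b_l+1)}2. \tag{4}$$

For $C=K_\Gamma$ and a single block, $(A_5)$ holds as well. Indeed, if the unit vector $\xi$ spans $\ker X$, then $Z=(I-p^{-1}X)^{-1}=\xi\xi^\top+\mathcal O(p)$ uniformly on $\mathcal X$. Hence $ZUZ\bullet W=\mathcal O(p\|W\|)$ when $\xi^\top W\xi=0$.

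Now let $\Gamma=P_m$ and $0\le k\le m-2$. Choose indices $1=c_0<c_1<\dots<c_{k+1}=m$ and take the principal submatrices on the intervals $[c_{l-1},c_l]$. Split each of the $k$ shared diagonal entries between its two blocks by means of one auxiliary variable.

A tridiagonal matrix is positive semidefinite if and only if it is a sum of positive semidefinite $2\times2$ blocks on consecutive indices [8]. We therefore get a lift of the form (3), with $q=k+1$ and $\sum b_l=m+k$. If the $b_l$ differ by at most one, then (4) gives

$$d(P_m,k)\le\frac{(m+k)^2}{2(k+1)}+\frac{k+1}8+\frac{m+k}2\le\frac{m^2}{2(k+1)}+3m. \tag{5}$$

## 5. Main theorems

**THEOREM 1.** *Let $\Gamma$ be connected. Every penalty family for $K_\Gamma$ which satisfies $(A_4)$ or $(A_5)$ has dimension at least $m(m+1)/2$. The hyperbolic penalty attains this bound.*

*For an arbitrary graph with components of sizes $m_1,\dots,m_q$,*
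$$d(\Gamma,0)=\sum_{l=1}^q\frac{m_l(m_l+1)}2 .$$

For bounded penalties, the block structure noted in [1] is thus the only feature of a pattern that reduces the multiplier dimension without auxiliary variables.

**THEOREM 2.** *Let $\Gamma$ contain $P_m$, as every band pattern other than the diagonal one does, and let $0\le k\le m-2$. Then*
$$d(\Gamma,k)\ge\frac{(m-k)(m+1)}{2(k+1)}. \tag{6}$$
*For tridiagonal constraints,*
$$\frac{m^2}{2(k+1)}-\frac m2\ \le\ d(P_m,k)\ \le\ \frac{m^2}{2(k+1)}+3m. \tag{7}$$

*Remark.* By (4), the right-hand side of (6) also bounds $\sum b_l(b_l+1)/2$ from below for every strictly feasible lift (3) of $K_\Gamma$ with $k$ auxiliary variables. This consequence does not refer to any algorithm.

The axioms in [1] also admit penalties of logarithmic growth. When the multiplier is a matrix acting as in (2), we can allow any sublinear growth.

**THEOREM 3.** *Let $\Gamma$ be connected, and let $\Omega\subset\mathbb S_\Gamma$ be an open convex set containing $-K_\Gamma$. Let $\Phi:\Omega\to\mathbb S^m$ be matrix convex, with $\Phi(X)=X+o(\|X\|)$ at $0$ and $\Phi\preceq0$ on $-K_\Gamma$. Suppose that $\Phi(-tI)=o(t)$ as $t\to\infty$. Then the entries $\Phi_{ij}$, $i\le j$, are linearly independent functions on $-K_\Gamma$. In particular, none of them vanishes identically.*

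The three theorems are proved in sections 8, 9 and 10.

## 6. Preparations

It is convenient to change signs and work with concave functions on $C$.

**LEMMA 1.** *Let $D\supset C$ be a convex set which is either open or equal to $C$. Let $h:D\to\mathbb R$ be continuous and concave, with $h\ge0$ on $C$. Then $y+c\in D$ and $h(y+c)\ge h(y)$ for all $y\in D$ and $c\in C$.*

*Proof.* If $D$ is open, then $y/(1-\theta)\in D$ for small $\theta>0$, and $y+c$ is a convex combination of this point and $c/\theta$. If $D=C$, the inclusion is clear. In both cases
$$h((1-\theta)y+c)\ge(1-\theta)h(y)+\theta h(c/\theta)\ge(1-\theta)h(y).$$
Let $\theta\to0$. ■

**DEFINITION 3.** A *truncation* of $v\in\mathbb R^m$ is a continuous concave function $h:K_\Gamma\to\mathbb R$ such that, for all $Y\in K_\Gamma$,
$$0\le h(Y)\le v^\top Yv,\qquad\lim_{s\downarrow0}\frac{h(sY)}s=v^\top Yv. \tag{8}$$

By Lemma 1, truncations are nondecreasing for the order $\preceq$.

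A penalty family for $K_\Gamma$ provides a truncation of every $v$. Apply $(A_3)$ to the functional $Y\mapsto v^\top Yv$ and put

$$h_v(Y)=-\psi_\lambda(-Y). \tag{9}$$

The two inequalities in (8) follow from $(A_2)$ and from the gradient inequality at $0$. Continuity holds because $\psi_\lambda$ is convex on an open set. The functions $h_v$ span a space of dimension at most $d$, so our task is to bound the dimension of this span from below.

The next lemma is the reason why we need no regularity of $v\mapsto h_v$.

**LEMMA 2.** *Let $V$ be a finite-dimensional space spanned by truncations, and let $R>0$. The set of all $h\in V$ which are truncations of vectors of norm at most $R$ is bounded in $V$. For fixed $Y$, the limit in (8) is uniform over this set.*

*Proof.* The point evaluations span the dual of $V$. Each of them is bounded on the set by (8), which proves the first claim.

Choose a basis $g_1,\dots,g_r$ of $V$ consisting of truncations, and write $h=\sum c_ig_i$. The coefficients are bounded, and each of the finitely many quotients $g_i(sY)/s$ converges. This proves the second claim. ■

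## 7. Lemmas with the graph Laplacian

In this section $\Gamma$ is connected and $m\ge2$. Let $\Gamma'$ be obtained by deleting vertex $1$, and put

$$K'=K_{\Gamma'}=\{Y\in K_\Gamma:Ye_1=0\}.$$

For $\delta\in\mathbb R^m$ define the scaled Laplacian $Q(\delta)\in K_\Gamma$ by

$$\xi^\top Q(\delta)\xi=\sum_{ij\text{ an edge of }\Gamma}(\delta_i\xi_i-\delta_j\xi_j)^2. \tag{10}$$

Suppose $\delta_1\ge0$ and $\delta_2,\dots,\delta_m>0$. By connectedness, the kernel of $Q(\delta)$ is spanned by $(1,\delta_1/\delta_2,\dots,\delta_1/\delta_m)$. If $\delta_1=0$, then $Q(\delta)$ lies in $K'$ and is positive definite on the last $m-1$ coordinates.

**LEMMA 3.** *Under $(A_4)$ or $(A_5)$, the function $h_v$ in (9) is bounded on $K'$ for every $v>0$.*

*Proof.* Only $(A_5)$ requires an argument. Put
$$Q_\theta=Q(\theta/v_1,1/v_2,\dots,1/v_m),\qquad0\le\theta\le1.$$
These matrices form a compact set and have rank $m-1$. For $\xi\in\ker Q_\theta$ every square in (10) vanishes. The derivative $\dot Q_\theta$ with respect to $\theta$ therefore satisfies $\xi^\top\dot Q_\theta\xi=0$.

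Applying $(A_5)$ with $p=1/t$, we get for all $t\ge1$
$$\Big|\frac{d}{d\theta}h_v(tQ_\theta)\Big|=t\,\big|\psi_\lambda'(-tQ_\theta)\bullet\dot Q_\theta\big|\le\kappa\|\dot Q_\theta\|.$$
Since $Q_1v=0$, we have $h_v(tQ_1)=0$ by (8). Integration shows that $h_v(tQ_0)$ is bounded for $t\ge1$. Every $Y\in K'$ satisfies $Y\preceq tQ_0$ for large $t$, and monotonicity finishes the proof. ■

For $z\in[1,3]^m$ and $\epsilon\ge0$ we put

$$Q_\epsilon(z)=Q(\epsilon,z_2^{-1/2},\dots,z_m^{-1/2}),\qquad v_\epsilon(z)=(1,\epsilon\sqrt{z_2},\dots,\epsilon\sqrt{z_m}).$$

Then $Q_\epsilon(z)v_\epsilon(z)=0$. Given $t>0$, our test matrices are

$$Y_\epsilon(z)=\epsilon^2z_1E_1+t\,Q_\epsilon(z)\in K_\Gamma. \tag{11}$$

**LEMMA 4.** *Let $0<s\le1/8$ and $t\ge5m$. Then for $j=2,\dots,m$,*
$$Y_\epsilon(z)\succeq\epsilon^2\big(z_1-sz_j-\tfrac s4\big)E_1+sE_j,$$
*and $0<z_1-sz_j-s/4\le3$.*

*Proof.* Given $\xi$, put $\zeta_1=\epsilon\xi_1$ and $\zeta_i=\xi_i/\sqrt{z_i}$ for $i\ge2$. The Cauchy–Schwarz inequality along a path from $1$ to $j$ gives
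$$(\zeta_j-\zeta_1)^2\le m\,\xi^\top Q_\epsilon(z)\xi.$$
We also have $\zeta_j^2\le\frac{13}{12}\zeta_1^2+13(\zeta_j-\zeta_1)^2$. Since $z_j\le3$, it follows that
$$\xi_j^2=z_j\zeta_j^2\le\big(z_j+\tfrac14\big)\epsilon^2\xi_1^2+39m\,\xi^\top Q_\epsilon(z)\xi.$$
Multiply by $s$ and use $39ms\le t$. The last assertion follows from $s(z_j+1/4)\le13/32$. ■

**LEMMA 5.** *Let $g$ be a truncation which is bounded on $K'$. As $t\to\infty$, the values $g(tQ_0(z))$ converge uniformly on $[1,3]^m$ to a limit independent of $z$.*

*Proof.* Put $J=E_2+\dots+E_m$. By compactness there are $\alpha,\beta>0$ with $\alpha J\preceq Q_0(z)\preceq\beta J$ for all $z$. Hence
$$g(\alpha tJ)\le g(tQ_0(z))\le g(\beta tJ).$$
Both outer terms tend to the finite number $\sup_{\tau>0}g(\tau J)$. ■

## 8. Application of the Borsuk–Ulam theorem

The Borsuk–Ulam theorem [16] states that a continuous map from the sphere in $\mathbb R^m$ to $\mathbb R^{m-1}$ takes the same value at some pair of antipodal points. We apply it to the boundary of the cube $[1,3]^m$. Antipodal points $z,z'$ on this boundary satisfy $\|z-z'\|_\infty=2$.

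**LEMMA 6.** *Let $\Gamma$ be connected and $m\ge2$. For each $v>0$ let $h_v$ be a truncation of $v$ which is bounded on $K'$, and suppose that $V=\operatorname{span}\{h_v:v>0\}$ has finite dimension. Then*
$$V_0=\{h\in V:h=0\text{ on }K'\}$$
*has dimension at least $m$.*

*Proof.* We show that the functions in $V_0$ must separate the test matrices (11) at every pair of antipodal points.

1) *A decomposition.* Let $V'$ be the space of restrictions to $K'$ of the functions in $V$. It is spanned by truncations on $K_{\Gamma'}$. Choose $g_1,\dots,g_r$ among the $h_v$ so that their restrictions form a basis of $V'$.

Let $z\in[1,3]^m$ and $0<\epsilon\le1$, and write $h=h_{v_\epsilon(z)}$. The restriction of $\epsilon^{-2}h$ to $K'$ lies in $V'$ and is a truncation of $(\sqrt{z_2},\dots,\sqrt{z_m})$. We apply Lemma 2 to $V'$. It gives constants $M>0$ and $s\in(0,1/8]$, both independent of $z$ and $\epsilon$, such that

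$$h=h^0+\epsilon^2\sum_{i=1}^rc_ig_i,\qquad h^0\in V_0,\quad|c_i|\le M, \tag{12}$$

and

$$\tfrac12h(2sE_j)\ge\epsilon^2s\big(z_j-\tfrac18\big),\qquad j=2,\dots,m. \tag{13}$$

2) *Choice of $t$ and $\epsilon$.* By Lemma 5 we can fix $t\ge5m$ so that each function $z\mapsto g_i(Y_0(z))$ varies by at most $s/(8rM)$ on the cube.

With $t$ fixed, the functions $(\epsilon,z)\mapsto g_i(Y_\epsilon(z))$ are uniformly continuous on $[0,1]\times[1,3]^m$. So for all small $\epsilon$,

$$|g_i(Y_\epsilon(z'))-g_i(Y_\epsilon(z))|\le\frac s{4rM}\qquad\text{for all }i,\ z,\ z'. \tag{14}$$

The vectors $v_\epsilon(z)$ are bounded and have first entry $1$. Lemma 2, now applied to $V$, shows that for all small $\epsilon$,

$$\tfrac12h_{v_\epsilon(z)}(2\epsilon^2aE_1)\ge\epsilon^2\big(a-\tfrac s8\big)\qquad\text{for all }z\text{ and all }a\in(0,3]. \tag{15}$$

Fix $\epsilon\in(0,1]$ satisfying (14) and (15).

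3) *An antipodal pair.* Suppose that $\dim V_0\le m-1$. Evaluating a basis of $V_0$ at $Y_\epsilon(z)$ defines a continuous map from the boundary of the cube into $\mathbb R^{m-1}$. Hence there are $z,z'$ with $\|z-z'\|_\infty=2$ such that every function in $V_0$ takes the same value at
$$Y=Y_\epsilon(z)\quad\text{and}\quad Y'=Y_\epsilon(z').$$

Put $\ell_1(z)=z_1$ and $\ell_j(z)=z_1-sz_j$ for $j\ge2$. If $|\ell_j(z')-\ell_j(z)|<s$ for all $j$, then $|z_j'-z_j|<2$ for all $j$, which is false. After exchanging $z$ and $z'$ if necessary, we therefore have an index $j$ with

$$\ell_j(z')-\ell_j(z)\ge s. \tag{16}$$

Let $h=h_{v_\epsilon(z)}$. The term $h^0$ in (12) has the same value at $Y$ and $Y'$. By (14),

$$h(Y')-h(Y)\le\epsilon^2s/4. \tag{17}$$

4) *The opposite estimate.* By (8),

$$h(Y)\le v_\epsilon(z)^\top Yv_\epsilon(z)=\epsilon^2z_1. \tag{18}$$

Suppose first that $j\ge2$, and put $a=\ell_j(z')-s/4$. We use Lemma 4 and monotonicity, then concavity, and finally (13) and (15):

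$$
\begin{aligned}
h(Y')&\ge h(\epsilon^2aE_1+sE_j)\\
&\ge\tfrac12h(2\epsilon^2aE_1)+\tfrac12h(2sE_j)\\
&\ge\epsilon^2\big(\ell_j(z')+sz_j-\tfrac s2\big).
\end{aligned}
$$

Together with (18) and (16), this gives
$$h(Y')-h(Y)\ge\epsilon^2\big(\ell_j(z')-\ell_j(z)-\tfrac s2\big)\ge\epsilon^2s/2.$$

If $j=1$, we use $Y'\succeq\epsilon^2z_1'E_1$ instead. Monotonicity, concavity and (15) give
$$h(Y')\ge\tfrac12h(2\epsilon^2z_1'E_1)\ge\epsilon^2(z_1'-s/8),$$
and again $h(Y')-h(Y)\ge\epsilon^2s/2$. Both cases contradict (17). ■

*Remark.* If vertex $1$ is an end of a path, the linear functions vanishing on $K'$ form a space of dimension two. Lemma 6 shows that bounded truncations require $m$ dimensions, one for each vertex, however distant.

*Proof of Theorem 1.* Let $\Gamma$ be connected. Number its vertices so that each set $\{i,\dots,m\}$ induces a connected graph. This can be done by successively removing leaves of a spanning tree.

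We claim that truncations $h_v$, $v>0$, which are bounded on $K'$ span a space $V$ of dimension at least $m(m+1)/2$. For $m=1$ this holds because $h_v\ne0$.

Let $m\ge2$. We may assume $\dim V<\infty$. The space $V'$ of restrictions to $K'$ contains a bounded truncation of every positive vector in $\mathbb R^{m-1}$. By induction and Lemma 6,
$$\dim V=\dim V'+\dim V_0\ge\frac{m(m-1)}2+m.$$
This proves the claim. With (9), Lemma 3 and section 4, it proves the first assertion.

Now let $\Gamma$ have components $\Gamma_1,\dots,\Gamma_q$, and take a bounded penalty family. If $v$ is supported on $\Gamma_l$, then $h_v$ restricts to a bounded truncation on $K_{\Gamma_l}$, and it vanishes on $K_{\Gamma_i}$ for $i\ne l$. The lower bounds for the components therefore add. Formula (4), with one block for each component, gives equality. ■

## 9. Elimination of the auxiliary variables

The $k$ auxiliary variables need not be attached to particular rows of the matrix. We show that they nevertheless leave long intervals of rows on which they can be eliminated.

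*Proof of Theorem 2.* 1) *Setting.* Let $C$ be a lift with $k$ auxiliary variables, carrying a bounded penalty family of dimension $d$. For $v\in\mathbb R^m$ the functional $y\mapsto v^\top(\pi y)v$ belongs to $C^*$.

As in (9) we obtain a concave function $h_v$ on the open set $D=-\Omega$, whose derivative at $0$ is this functional. It is nonnegative and bounded on $C$, and

$$h_v(y)\le v^\top(\pi y)v\qquad\text{for all }y\in D. \tag{19}$$

For $i=1,\dots,m+1$ put
$$C_i=\{y\in C:\text{rows }1,\dots,i-1\text{ of }\pi y\text{ vanish}\},\qquad N_i=\ker\pi\cap\operatorname{span}C_i.$$
Let $d_i$ be the dimension of the span of the restrictions of all $h_v$ to $C_i$. Then $d\ge d_1\ge\dots\ge d_{m+1}\ge0$.

The spaces $N_i$ decrease and have dimension at most $k$. Hence $\{1,\dots,m+1\}$ splits into at most $k+1$ intervals on which $N_i$ is constant. We prove that for each such interval $[a,b]$,

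$$d_a-d_b\ge\frac{\nu(\nu+1)}2,\qquad\nu=b-a. \tag{20}$$

2) *A linear section.* We may assume $\nu\ge1$. Let $\Sigma$ be the graph induced by $\Gamma$ on $\{a,\dots,b-1\}$. It is connected because $\Gamma$ contains $P_m$.

Since $K_\Sigma\subset\pi(C_a)$ and $K_\Sigma$ spans $\mathbb S_\Sigma$, there is a linear map $\rho:\mathbb S_\Sigma\to\operatorname{span}C_a$ with $\pi\rho Y=Y$. Fix a point $c$ in the relative interior of $C_b$.

Let $Y\in K_\Sigma$, and choose $y\in C_a$ with $\pi y=Y$. Then
$$\rho Y-y\in N_a=N_b\subset\operatorname{span}C_b.$$
Consequently

$$\rho Y+Tc\in y+C_b\subset C_a\qquad\text{for all large }T. \tag{21}$$

3) *Passage to the limit.* Let $B\subset\mathbb S_\Sigma$ be an open ball about $0$ with $\rho(B)\subset D$. Let $v$ be supported on $\{a,\dots,b-1\}$. For $Y\in K_\Sigma+B$ define

$$\widehat h_v(Y)=\lim_{T\to\infty}h_v(\rho Y+Tc). \tag{22}$$

By (21) and Lemma 1, the expression under the limit is defined for large $T$ and is nondecreasing in $T$. By (19) it is at most $v^\top Yv$, because $v^\top(\pi c)v=0$. Thus $\widehat h_v$ is a finite concave function on the open convex set $K_\Sigma+B$. In particular it is continuous.

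On $K_\Sigma$ it is nonnegative and bounded, by (21). For $Y$ and $y$ as in part 2), and $s>0$, relation (21) for $sY$ and Lemma 1 give
$$h_v(sy)\le\widehat h_v(sY)\le s\,v^\top Yv.$$
Hence $\widehat h_v(sY)/s\to v^\top Yv$ as $s\downarrow0$. So $\widehat h_v$ is a bounded truncation of $v$ on $K_\Sigma$.

4) *Counting.* By the claim in the proof of Theorem 1, the functions $\widehat h_v$ on $K_\Sigma$ span a space of dimension at least $\nu(\nu+1)/2$.

By (21), every linear relation between the restrictions $h_v|_{C_a}$ passes to the limits (22) on $K_\Sigma$. The functions $h_v|_{C_a}$ with $v$ supported on $\{a,\dots,b-1\}$ therefore span a space of at least that dimension. All of them vanish on $C_b$, by (19) and nonnegativity. This proves (20).

Let $\nu_1,\dots,\nu_q$ be the values of $\nu$ for the $q\le k+1$ intervals. Then $\sum\nu_l=m+1-q\ge m-k$. Summing (20) and using the Cauchy–Schwarz inequality, we get
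$$d\ge\frac12\sum_l(\nu_l^2+\nu_l)\ge\frac{(m-k)^2}{2(k+1)}+\frac{m-k}2=\frac{(m-k)(m+1)}{2(k+1)}.$$
This is (6). The last expression equals
$$\frac{(m+1)^2}{2(k+1)}-\frac{m+1}2\ \ge\ \frac{m^2}{2(k+1)}-\frac m2.$$
Together with (5), this gives (7). ■

## 10. Matrix penalties of sublinear growth

*Proof of Theorem 3.* 1) Put $H(Y)=-\Phi(-Y)$ on $D=-\Omega$. Each function $Y\mapsto\xi^\top H(Y)\xi$ is concave on $D$ and nonnegative on $K_\Gamma$. Lemma 1 shows that $H$ is nondecreasing for $\preceq$ on $D$. With the gradient inequality at $0$ we get

$$0\preceq H(Y)\preceq Y\qquad\text{for }Y\in K_\Gamma. \tag{23}$$

Suppose that $N\bullet H=0$ on $K_\Gamma$ for some nonzero $N\in\mathbb S^m$. Differentiating at $0$ shows that $N$ vanishes on the diagonal and on the edges of $\Gamma$.

Among the pairs $i,j$ with $N_{ij}\ne0$, choose one at minimal distance in $\Gamma$. Renumber the vertices so that a shortest path between them is $1,2,\dots,\nu$, where $\nu\ge3$. By minimality, $N_{1\nu}=N_{\nu1}$ are the only nonzero entries of the leading $\nu\times\nu$ block of $N$.

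If $Y\in K_\Gamma$ is supported on this block, then so is $H(Y)$, by (23). For all such $Y$ we conclude that

$$H(Y)_{1\nu}=0. \tag{24}$$

2) Fix $s>0$ so small that $Y_*=sE_\nu-2sE_1$ lies in $D$ and $H(Y_*)_{\nu\nu}>0$.

For $0<\eta\le1$ put $\delta_1=\delta_\nu=1$ and $\delta_i=1/\eta$ for $1<i<\nu$. Define $Y_\eta\in K_\Gamma$ by
$$\xi^\top Y_\eta\xi=2s(\nu-1)\sum_{i=1}^{\nu-1}(\delta_i\xi_i-\delta_{i+1}\xi_{i+1})^2.$$
By the Cauchy–Schwarz inequality,
$$\xi^\top Y_\eta\xi\ge2s(\xi_1-\xi_\nu)^2\ge s\xi_\nu^2-2s\xi_1^2.$$
Since the Laplacian of a path has norm at most $4$, we have
$$Y_*\preceq Y_\eta\preceq8s\nu\eta^{-2}I.$$
Write $H_\eta=H(Y_\eta)\succeq0$. Monotonicity and the growth hypothesis give

$$(H_\eta)_{\nu\nu}\ge H(Y_*)_{\nu\nu}>0,\qquad\|H_\eta\|=o(\eta^{-2})\quad\text{as }\eta\to0. \tag{25}$$

3) Put $a=e_1+e_\nu$ and $b=e_2+\dots+e_{\nu-1}$. Then $Y_\eta(a+\eta b)=0$, so $H_\eta(a+\eta b)=0$ by (23). It follows that
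$$a^\top H_\eta a=\eta^2\,b^\top H_\eta b\to0.$$
On the other hand, (24) and (25) give
$$a^\top H_\eta a=(H_\eta)_{11}+(H_\eta)_{\nu\nu}\ge H(Y_*)_{\nu\nu}>0.$$
This contradiction proves the theorem. ■

*Remark.* For differentiable $\Phi$, the growth hypothesis follows from a weak requirement on the method. At a point with $G(x)=-I$, the first-order estimate obtained from $U=I$ is $\Phi'(-p^{-1}I)^\star I$. Suppose that it tends to the correct multiplier $0$ as $p\to0$. Then the derivative of $t\mapsto\operatorname{Tr}\Phi(-tI)$ tends to $0$. Since $\Phi(-tI)\preceq0$, we get $\Phi(-tI)=o(t)$.

## 11. Examples

A tridiagonal constraint of order $m=1000$ has $1999$ free entries. Without auxiliary variables, a bounded penalty family needs $500\,500$ multipliers. With nine auxiliary variables it needs at least $49\,600$, and the decomposition of section 4 uses $51\,409$.

The following examples, all for $\Gamma=P_m$ with $m\ge4$, show the role of the hypotheses.

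*A growth condition is needed.* The map $\Phi(X)=X+\operatorname{dist}(X,-K_\Gamma)^2I$, with $\Lambda=K_\Gamma^*$, satisfies $(A_1)$–$(A_3)$ in dimension $2m-1$. Its derivative is the identity on the feasible cone. The first-order update therefore leaves the multiplier unchanged at every feasible point.

*The obstruction is not local.* The map $\Phi(X)=X+X^2$ is matrix convex, has the correct derivative at $0$, and satisfies $-\frac14I\preceq\Phi(X)\preceq0$ for $-I\preceq X\preceq0$. It is pentadiagonal and needs only $3m-3$ multipliers. The lower bound comes from the large arguments $p^{-1}G(x)$ that occur for small $p$.

*Convexity is needed.* The map $\Phi(X)=X/(1-\operatorname{Tr}X)$ on $\{\operatorname{Tr}X<1\}$, with $\Lambda=K_\Gamma^*$, satisfies $(A_2)$–$(A_4)$ in dimension $2m-1$.

*Linearity in the multiplier is needed.* The classical augmented Lagrangian (see [7,17]), formed with the cone $K_\Gamma$, is
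$$f(x)+\frac1{2p}\operatorname{dist}(G(x)+pU,-K_\Gamma)^2-\frac p2\|U\|^2.$$
It uses $U\in\mathbb S_\Gamma$, but depends nonlinearly on $U$ and is in general not twice differentiable. For the same reason, our bounds do not concern nonlinear encodings of a multiplier, such as low rank factors.

We have not determined whether sublinear growth can replace boundedness in Theorems 1 and 2 for general penalty families. The sharp constant in Theorem 2 for wider bands also remains open.
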